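# Learning the Tensor Transform for Multi-Output Regression under Combinatorial Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (NeurIPS 2024) proved that a multi-output regression function can be extrapolated to unseen feature combinations if a *known* orthogonal transform splits it into bilinear frequency components with polynomially decaying spectra. We remove the requirement that the transform be known and quantify the cost of doing so. Our algorithm, ERM-LT, chooses the transform that minimizes a product of empirically selected ranks. It then fills in the unseen block with a ridge penalty shared across frequencies. Under the original assumptions, it needs polynomially fewer samples than the original guarantee and tolerates an uncertainty $\rho$ in the transform at the optimal cost $\rho^2$. If the decay exponents $\gamma_1>\dots>\gamma_K$ are exact and distinct, it needs no knowledge of the transform or of the exponents. For rank-$k$ hypothesis classes of entropy $O(k^b\log n)$, the additional test risk is then

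$$O\big((\log n/n)^{\Delta}\big),\qquad \Delta=\min_{i<K}\frac{2(\gamma_i-\gamma_{i+1})}{1+2\gamma_i+b}.$$

We prove a matching minimax lower bound, up to constants for $b<2$ and up to logarithms for $b=2$. If two exponents coincide, uniformly consistent extrapolation is impossible.

## 1 Introduction

Multi-output regression predicts a vector $z\in\mathbb R^K$ from input features, for example several health outcomes from a patient profile $x$ and a treatment $y$. Training data often contain every kind of $x$ and every kind of $y$, but not every kind of pair. Testing on the missing pairs is called combinatorial distribution shift (CDS) [2].

Wang et al. [1] treat this problem with the transform-based tensor SVD (t-SVD) [3]. An orthogonal matrix turns the $K$ outputs into $K$ frequency components, and each component is extrapolated separately. Their main guarantee [1, Theorem 5] bounds the test risk of a double-stage empirical risk minimizer, ERM-DS. The learner must be given the correct matrix. This is a strong requirement, because different transforms can fit the training distribution perfectly and disagree on the test distribution (Section 2.2). This raises the question: *can one extrapolate without knowing the transform, and at what statistical cost?*

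**Contributions.**

- We show that the transform can be recovered from the differences between spectral decay rates, with squared error $O((\log n/n)^\Delta)$ (Theorem 1).
- We bound the test risk when the transform is known, approximately known, or unknown (Theorem 2). The known case already improves [1, Theorem 5], with the same assumptions and the same kinds of data.
- We prove that the cost of the unknown transform cannot be reduced for hypothesis classes whose entropy grows at most quadratically in the rank, apart from logarithms at the endpoint (Theorem 3).

**Brief related work.** The closest results are [1] and its single-output predecessor by Simchowitz, Gupta and Zhang [2], who introduced the coverage and covariance assumptions and ERM-DS. Kong, Lu and Lin [4] and Newman and Keegan [5] learn t-SVD transforms by optimizing low-rank objectives. For components of finite rank, the model is a block term decomposition, whose uniqueness is studied in [6]. We know of no earlier rates for extrapolation under CDS with an unknown transform.

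Distinct power laws are used to identify mixing directions in time series [7, 8], and minimum complexity is a known criterion for source separation [9]. Our completion step is a regularized Schur-complement formula, as in structured matrix completion [10]. The proofs also use penalized model selection [11], a covariance comparison from Nyström analysis [12], moment matching [13], and soft covering [14].

**Notations.** For operators, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Hilbert–Schmidt norms, and $s_j$ is the $j$-th singular value. For functions, $\|\cdot\|_{\mathcal D}$ is the $L^2(\mathcal D)$ norm. A function has rank at most $k$ if it is a sum of $k$ products $f(x)g(y)$. For orthogonal matrices, $\mathrm{dist}(M,M')=\min_P\|PM-M'\|_F$, where $P$ ranges over signed permutations.

The symbol $\lesssim$ hides factors polynomial in $K$ and in the constants $C_{\rm dec},\kappa_{\rm trn},\kappa_{\rm tst},\kappa_{\rm cov},\kappa_{\rm apx}\ge1$ below. Constants in $O(\cdot)$ and $\asymp$ may depend arbitrarily on these and on $c_{\rm dec},b,\gamma_i$. They never depend on $n,N,\delta,\rho$.

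## 2 Multi-output Regression under CDS with an Unknown Transform

### 2.1 A t-SVD Model with an Uncertain Transform

Let $K\ge2$, and let the true transform $M^\star$ be orthogonal with rows $m_1,\dots,m_K$. The learner knows only a set $\mathcal T$ of orthogonal matrices containing $M^\star$. Let $\rho$ be its Frobenius diameter. The setting of [1] is $\rho=0$. At the other extreme, $\mathcal T$ is the whole orthogonal group.

The following are Assumptions 1–5 and 9 of [1], written frequency by frequency. We rescale so that their bound $B$ equals 1.

**Assumption 1 (t-Bilinear representation).** Under both distributions, $\mathbb E[z\mid x,y]=h^\star(x,y)=\sum_im_ih_i(x,y)$, where $h_i(x,y)=\langle f_i(x),g_i(y)\rangle$ and $f_i,g_i$ map into the unit ball of a separable Hilbert space. Training labels satisfy $\|z\|\le1$.

**Assumption 2 (Coverage).** There are distributions $\mu_1,\mu_2$ on $\mathcal X$ and $\nu_1,\nu_2$ on $\mathcal Y$, with products $\mathcal D_{a\otimes a'}=\mu_a\otimes\nu_{a'}$, such that

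$$\mathcal D_{1\otimes1},\ \mathcal D_{1\otimes2},\ \mathcal D_{2\otimes1}\le\kappa_{\rm trn}\mathcal D_{\rm train},\qquad \mathcal D_{\rm test}\le\kappa_{\rm tst}\sum_{a,a'}\mathcal D_{a\otimes a'}.$$

**Assumption 3 (Covariate shift).** For all $i$, $\mathbb E_{\mu_2}f_if_i^\top\preceq\kappa_{\rm cov}\mathbb E_{\mu_1}f_if_i^\top$ and $\mathbb E_{\nu_2}g_ig_i^\top\preceq\kappa_{\rm cov}\mathbb E_{\nu_1}g_ig_i^\top$.

**Assumption 4 (Balance and decay).** For all $i$, $\mathbb E_{\mu_1}f_if_i^\top=\mathbb E_{\nu_1}g_ig_i^\top=:\Sigma_i$. Its eigenvalues satisfy $\sigma_{i,j}\le C_{\rm dec}\,j^{-(1+\gamma_i)}$, with $\gamma_i>0$.

Index the frequencies so that $\gamma_1\ge\dots\ge\gamma_K$, and put $p_i=1+2\gamma_i$ and $p=p_K$. Let $h_{i,k}$ be obtained from $h_i$ by projecting $f_i,g_i$ onto the top $k$ eigenvectors of $\Sigma_i$.

**Assumption 5 (Truncation error).** For all $i,k$, $\|h_i-h_{i,k}\|^2_{\mathcal D_{\rm train}}\le\kappa_{\rm apx}\|h_i-h_{i,k}\|^2_{\mathcal D_{1\otimes1}}$.

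**Assumption 6 (Hypothesis classes).** For all $i,k$, the learner has a class that contains $h_{i,k}$ and consists of functions $\langle f(x),g(y)\rangle$, with $f,g$ mapping into the unit ball of $\mathbb R^k$. The class contains a finite $1/n$-net $\mathcal N_{i,k}$ in the supremum norm.

Write $H(k)=\log k+\sum_i\log|\mathcal N_{i,k}|$. The learner receives $n$ labeled samples $(x_t,y_t,z_t)$ from $\mathcal D_{\rm train}$ and $n$ independent unlabeled samples $(x'_t,y'_t)$ from $\mathcal D_{1\otimes1}$. It receives no test data. Its excess risk is $\mathcal R(\hat h)=\mathbb E_{\mathcal D_{\rm test}}\|\hat h-h^\star\|^2$.

### 2.2 What Determines the Transform?

Goodness of fit does not. Take $K=2$, and let both features take values in $\{0,\star\}$. Up to scale, suppose that training reveals

$$h^\star(0,0)=(1,1),\qquad h^\star(0,\star)=h^\star(\star,0)=(1,0).$$

For every small $t$, the transform with rows proportional to $(1,t)$ and $(-t,1)$ fits these values with rank-one components. The second coordinate it predicts at $(\star,\star)$ is $t/(1-t^2)$, which depends on $t$.

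Different decay rates do carry information. If a rapidly decaying component is contaminated by a slowly decaying one, the latter eventually dominates its spectral tail. To use this, the stated exponents must be the true ones.

**Assumption 7 (Exact exponents).** There is $c_{\rm dec}>0$ such that $\sigma_{i,j}\ge c_{\rm dec}\,j^{-(1+\gamma_i)}$ for all $i,j$.

We use this assumption only to learn the transform.

## 3 Robust Generalization with a Learned Transform

### 3.1 The ERM-LT Algorithm

Fix $\delta\in(0,1)$. Let $\mathcal S$ be a $1/n$-net of the unit sphere of $\mathbb R^K$ with $|\mathcal S|\le(3n)^K$. Define

$$\Psi_k=\Big\{\sum_jc_j\phi_j:\ c\in\mathcal S,\ \phi_j\in\mathcal N_{j,k}\Big\}.$$

These functions have rank at most $Kk$ and are bounded by $\sqrt K$. Choose a penalty satisfying

$$\pi(k)\ge c_0K\,\frac{H(k)+K\log(3n/\delta)}n\qquad(k\ge1),\tag{1}$$

where $c_0$ is a sufficiently large absolute constant. ERM with a Learned Transform (ERM-LT) has three steps, with ties broken by a fixed rule.

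1. **Rank selection in each output direction.** For each unit vector $w$, let
$$(\hat r(w),\hat\psi_w)\in\operatorname*{argmin}_{k\ge1,\ \psi\in\Psi_k}\ \frac1n\sum_t\big(\langle w,z_t\rangle-\psi(x_t,y_t)\big)^2+\pi(k).$$

2. **Transform selection.** Choose $\hat M\in\mathcal T$ whose rows $w_1,\dots,w_K$ minimize $\prod_i\hat r(w_i)$. Write $\hat r_i=\hat r(w_i)$ and $\hat\psi_i=\hat\psi_{w_i}$, indexed so that $\hat r_1\le\dots\le\hat r_K$.

3. **Cross-frequency ridge completion.** Form the matrices $A_i=\frac1n(\hat\psi_i(x'_s,y'_t))_{s,t}$. Given $\lambda>0$ and $\vartheta\ge0$, set
$$Q_L=\lambda I+\vartheta\Big(\sum_jA_jA_j^\top\Big)^{1/2},\qquad Q_R=\lambda I+\vartheta\Big(\sum_jA_j^\top A_j\Big)^{1/2},$$
$$W_i=(A_i^\top Q_L^{-1}A_i+Q_R)^{-1}A_i^\top Q_L^{-1}.$$
Return $\hat h=\sum_iw_i\hat h_i$, where
$$\hat h_i(x,y)=\frac1n\sum_{s,t}\hat\psi_i(x,y'_t)\,(W_i)_{ts}\,\hat\psi_i(x'_s,y).$$

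Step 2 compares ranks because the losses contain an unknown noise variance that depends on the direction. In Step 3, an inexact transform lets the other frequencies leak into frequency $i$. The $\vartheta$-terms regularize the directions in which this leakage can occur.

### 3.2 Guarantees for ERM-LT

For explicit rates, suppose that (1) holds with

$$\pi(k)=k^b/N,\qquad b>0,\quad N\ge1.\tag{2}$$

For example, if $H(k)=O(k^b\log n)$ and $\delta=1/n$, we can take $N\asymp n/\log n$. This is the usual entropy of a class with $O(k^b)$ parameters. Define

$$\Delta=\min_{i<K}\frac{p_i-p_{i+1}}{p_i+b},\qquad\beta=\frac{2p^2}{(2p+1)(p+b)}.$$

**Theorem 1 (Transform recovery).** *Suppose that Assumptions 1–7 and (2) hold, and that $\gamma_1>\dots>\gamma_K$. With probability at least $1-\delta$,*

$$\mathrm{dist}(\hat M,M^\star)^2=O(N^{-\Delta}),\qquad \hat r_i\asymp N^{1/(p_i+b)}\quad\text{for all }i.$$

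The proof is in Appendix A. The second conclusion lets us estimate the exponents by

$$\hat p_i=\max\Big\{1,\ \frac{\log N}{\log(2\hat r_i)}-b\Big\}.$$

Let $\hat p=\hat p_K$, and let $\hat\Delta$ be $\Delta$ evaluated at these estimates. The data-driven parameters are

$$\lambda=N^{-\frac{\hat p(\hat p+1)}{(2\hat p+1)(\hat p+b)}},\qquad\vartheta=\min\{\rho,N^{-\hat\Delta/2}\}.\tag{3}$$

**Theorem 2 (Excess risk bound for ERM-LT under CDS).** *Suppose that Assumptions 1–6 hold, and let $\epsilon^2=\min_k\{k^{-p}+\pi(k)\}$.*

*(I) If $\epsilon\le1$, $\lambda=\epsilon^{2(p+1)/(2p+1)}$ and $\vartheta=\rho$, then with probability at least $1-\delta$,*

$$\mathcal R(\hat h)\lesssim\epsilon^{4p/(2p+1)}+\rho^2.$$

*(II) Under the conditions of Theorem 1, with the parameters (3) and $N$ larger than a constant, with probability at least $1-\delta$,*

$$\mathcal R(\hat h)=O\big(N^{-\beta}+\min\{\rho^2,N^{-\Delta}\}\big).$$

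The proof is in Appendix B. In part (II), the algorithm uses none of the exponents or constants in the assumptions.

**Comparison with ERM-DS.** Take $\rho=0$ and $\gamma=\gamma_K$, and ignore logarithms and polynomial factors in the problem constants. To certify risk $r^{-2\gamma}$, [1, Theorem 5 and Condition 8] asks for $n_1$ labeled samples and $n_1^9$ unlabeled samples. Here $n_1$ is at least $r^{6+2\gamma}$ times the entropy of a class of rank at least $r$. Part (I), evaluated at $k=r$, gives the smaller risk $r^{-2\gamma-1/2}$ from $r^{1+2\gamma}H(r)$ samples of each kind.

For $\gamma=b=1$ and target risk $\varepsilon$, the earlier conditions ask for at least $\varepsilon^{-9/2}$ labeled and $\varepsilon^{-81/2}$ unlabeled samples. ERM-LT needs $\varepsilon^{-14/9}$ of each.

### 3.3 The Cost of an Unknown Transform Is Unavoidable

**Theorem 3 (Minimax lower bound).** *Fix $K\ge2$, $\gamma_1\ge\dots\ge\gamma_K>0$ and $b\in(0,2)$. There are constants $c,c_{\rm dec},C_{\rm dec},n_0>0$ with the following property. For every $n\ge n_0$ and $\rho>0$, there exist feature distributions, hypothesis classes with $H(k)=O(k^b\log n)$, a set $\mathcal T$ of diameter at most $\rho$, and a finite family of ground truths such that:*

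*(I) Every member satisfies Assumptions 1–7 for some $M^\star\in\mathcal T$, with all four $\kappa$-constants at most 4.*

*(II) Every estimator, even one that knows the feature distributions, satisfies*

$$\mathcal R(\hat h)\ge c\min\{\rho^2,(\log n/n)^\Delta\}$$

*with probability at least $1/3$ for some member. The same bound holds for $\mathrm{dist}(\hat M,M^\star)^2$, for every orthogonal-matrix estimator $\hat M$.*

*For $b=2$, the statement holds with $c$ replaced by $c/\log^6n$.*

The proof is in Appendix C. For a completely unknown transform, distinct exponents and $b\le2$, the minimax exponent for the squared transform error is therefore exactly $\Delta$. The minimax exponent for the test risk is also $\Delta$ whenever $\Delta\le\beta$. This holds, in particular, if some two decay exponents differ by at most $1/3$.

If two exponents coincide, then $\Delta=0$ and the lower bound does not tend to zero. This conclusion extends to every $b$, since smaller classes are allowed. A family with all exponents equal to $\gamma_1$ also satisfies Assumption 4 for $(\gamma_1,\dots,\gamma_K)$. Hence the term $\rho^2$ in Theorem 2(I) cannot be improved under the assumptions of [1] alone.

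## 4 Conclusion and Limitation

**Conclusion.** In the t-SVD model of CDS, the differences between the spectral decay rates of the frequencies identify the transform itself. With exact exponents and polynomial entropy, uniformly consistent extrapolation without the transform is possible precisely when the exponents are distinct. Their gaps determine the cost of learning it.

**Limitation.** We do not claim that the term $N^{-\beta}$ is optimal, or that $\Delta$ is optimal for $b>2$. The lower bound is a worst case over hypothesis classes with the given entropy. The constants in Theorem 1 grow quickly with $K$ and with the inverse gaps. The predictor is t-bilinear of finite rank, but it need not belong to the hypothesis classes. Finally, the guarantees are statistical, and we give no efficient implementation of Steps 1 and 2.

---

# Supplementary Materials

Appendix A analyzes Steps 1 and 2 of ERM-LT. Appendix B analyzes Step 3. Appendix C proves the lower bound.

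We use the following fact throughout. Suppose that the second moment of $f_i$ under $\mu$ is at most $\kappa\Sigma_i$, and that of $g_i$ under $\nu$ is at most $\kappa'\Sigma_i$. The squared truncation error under $\mu\otimes\nu$ is the trace of the product of these two moments, each compressed to the discarded eigenvectors. Therefore

$$\|h_i-h_{i,k}\|^2_{\mu\otimes\nu}\le\kappa\kappa'\sum_{j>k}\sigma_{i,j}^2\le\kappa\kappa'C_{\rm dec}^2k^{-p_i}.\tag{4}$$

For $\mathcal D_{1\otimes1}$, the first inequality is an equality with $\kappa=\kappa'=1$.

For a unit vector $w$, write $h_w=\langle w,h^\star\rangle$ and $h_{w,k}=\sum_j\langle w,m_j\rangle h_{j,k}$. Assumption 5 gives

$$\|h_w-h_{w,k}\|_{\mathcal D_{\rm train}}\lesssim\sum_j|\langle w,m_j\rangle|\,k^{-p_j/2}.\tag{5}$$

## A Analysis of Transform Recovery

### A.1 An Oracle Inequality in Every Direction

**Lemma A.1.** *On an event $\mathcal E$ of probability at least $1-\delta/2$, determined by the labeled sample, all unit vectors $w$ and all $k\ge1$ satisfy*

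$$\|\hat\psi_w-h_w\|^2_{\mathcal D_{\rm train}}+\pi(\hat r(w))\le6\|h_w-h_{w,k}\|^2_{\mathcal D_{\rm train}}+4\pi(k).$$

*Proof.* Let $\ell_{w,\psi}=(\langle w,z\rangle-\psi)^2-(\langle w,z\rangle-h_w)^2$. Its mean is $R_{w,\psi}=\|\psi-h_w\|^2_{\mathcal D_{\rm train}}$. Denote its empirical mean by $\hat R_{w,\psi}$. Factoring the difference of squares gives $|\ell_{w,\psi}|\le8K$ and $\mathbb E\ell_{w,\psi}^2\le16KR_{w,\psi}$. By Bernstein's inequality, with probability at least $1-2e^{-u}$,

$$|\hat R_{w,\psi}-R_{w,\psi}|\le R_{w,\psi}/2+c'Ku/n,$$

where $c'$ is an absolute constant.

Apply this to all $w\in\mathcal S$ and $\psi\in\Psi_k$, with $u=2H(k)+2K\log(3n)+\log(8/\delta)$. The total failure probability is at most $(\delta/4)\sum_kk^{-2}\le\delta/2$. Both $\hat R_{w,\psi}$ and $R_{w,\psi}$ are $12\sqrt K$-Lipschitz in $w$. By (1), we thus have

$$|\hat R_{w,\psi}-R_{w,\psi}|\le\tfrac12\big(R_{w,\psi}+\pi(k)\big)$$

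for all unit $w$, all $k$ and all $\psi\in\Psi_k$.

Step 1 minimizes $\hat R_{w,\psi}+\pi(k)$. Hence $R_{w,\hat\psi_w}+\pi(\hat r(w))\le3R_{w,\psi}+3\pi(k)$ for every $\psi\in\Psi_k$. Choose $\psi$ uniformly within $2\sqrt K/n$ of $h_{w,k}$, and use $24K/n^2\le\pi(k)$. □

### A.2 A Small Selected Rank Excludes Slowly Decaying Components

Different frequencies may cancel one another at any given rank. The next proof finds a nearby rank at which one frequency dominates all the others.

**Lemma A.2.** *Under the conditions of Theorem 1, on $\mathcal E$, all unit vectors $w$ and all $j$ satisfy*

$$\langle w,m_j\rangle^2=O\big(\hat r(w)^{p_j+b}/N\big).$$

*Proof.* Let $d_k(\phi)$ be the $L^2(\mathcal D_{1\otimes1})$ distance from $\phi$ to the functions of rank at most $k$. By balance, the singular values of the kernel $h_j$ are $\sigma_{j,l}$. The Eckart–Young theorem and Assumptions 4 and 7 give $d_k(h_j)\asymp k^{-p_j/2}$.

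Put $c_j=\langle w,m_j\rangle$ and $\alpha_j(s)=|c_j|s^{-p_j/2}$. Take integers $k\ge s\ge\hat r(w)$ and write

$$c_jh_j=\hat\psi_w+(h_w-\hat\psi_w)-\sum_{l\ne j}c_lh_l.$$

The function $\hat\psi_w$ has rank at most $Ks$. Approximating each $h_l$ at rank $s$ therefore gives

$$|c_j|\,d_{2Ks}(h_j)\le\|h_w-\hat\psi_w\|_{\mathcal D_{1\otimes1}}+\sum_{l\ne j}|c_l|\,d_s(h_l).$$

Apply Assumption 2, Lemma A.1 and (5), and use $\alpha_l(k)\le\alpha_l(s)$. For a constant $\Gamma$, we obtain

$$\alpha_j(s)\le\Gamma\Big(\sum_{l\ne j}\alpha_l(s)+\alpha_j(k)+\sqrt{\pi(k)}\Big).\tag{6}$$

Let $g=\min_i(p_i-p_{i+1})>0$. Fix an integer $q\ge2$ with $\Gamma Kq^{-g/2}\le1/4$ and $\Gamma q^{-1/2}\le1/4$. For $u=0,\dots,2K$, let $k_u=q^u\hat r(w)$, and let $j(u)$ be the largest index maximizing $\alpha_j(k_u)$.

Since $p_j$ decreases with $j$, the sequence $j(u)$ is nondecreasing. It therefore takes the same value $j$ at three consecutive indices $u-1,u,u+1$. Use maximality at $u-1$ for $l<j$, and at $u+1$ for $l>j$. This gives

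$$\alpha_l(k_u)\le q^{-|p_l-p_j|/2}\alpha_j(k_u)\qquad(l\ne j).$$

Also, $\alpha_j(k_{u+1})\le q^{-1/2}\alpha_j(k_u)$. Now (6), with $s=k_u$ and $k=k_{u+1}$, yields $\alpha_j(k_u)\le2\Gamma\sqrt{\pi(k_{u+1})}$. By maximality, the same bound holds for every $\alpha_l(k_u)$. Hence $c_l^2\le4\Gamma^2(q^{2K}\hat r(w))^{p_l+b}/N$ for all $l$. □

### A.3 Proof of Theorem 1

Work on $\mathcal E$. Let $r_i=N^{1/(p_i+b)}$, so that $1\le r_1\le\dots\le r_K$. The numbers $o_{ij}=\langle w_i,m_j\rangle$ form an orthogonal matrix.

**Step 1: The selected ranks.** Lemma A.1 and (5), with $w=m_i$ and $k=\lceil r_i\rceil$, give $\hat r(m_i)=O(r_i)$. Since $M^\star\in\mathcal T$, it follows that $\prod_i\hat r_i=O(\prod_ir_i)$.

The first $i$ rows of $(o_{lj})$ have total squared mass $i$, and the first $i-1$ columns have total squared mass $i-1$. Thus $o_{lj}^2\ge K^{-2}$ for some $l\le i\le j$. Lemma A.2 gives $r_j=O(\hat r_l)$, and hence $r_i=O(\hat r_i)$. Together with the product bound, this proves $\hat r_i\asymp r_i$.

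**Step 2: The transform.** For $j>i$, Lemma A.2 now gives

$$o_{ij}^2=O(r_i^{p_j-p_i})=O(N^{-\Delta}).$$

For each $i$, orthogonality implies $\sum_{l\le i<j}o_{lj}^2=\sum_{j\le i<l}o_{lj}^2$. So the same bound holds below the diagonal. Finally,

$$\mathrm{dist}(\hat M,M^\star)^2\le2\sum_i(1-|o_{ii}|)\le2\sum_{i\ne j}o_{ij}^2=O(N^{-\Delta}).\qquad\square$$

## B Analysis of the Excess Risk

### B.1 A Perturbation Bound for the Two-Sided Ridge

Define $\Lambda(A)=\big(\sum_j\min\{s_j(A),\lambda\}^2\big)^{1/2}$.

**Lemma B.1.** *Let $Q_L=\lambda I+T_L$ and $Q_R=\lambda I+T_R$, where $T_L,T_R\succeq0$ have Frobenius norm at most $t$. Let $W=(A^\top Q_L^{-1}A+Q_R)^{-1}A^\top Q_L^{-1}$. Suppose that*

$$C=UA+ZQ_R+E,\qquad B=AV^*+Q_LZ'+E',$$

*where $U,V,Z,Z'$ have operator norm at most $\Omega$, and $\|E\|_F,\|E'\|_F\le\eta$. Then*

$$\|CWB-UAV^*\|_F\le4\Omega^2\big(\Lambda(A)+\lambda+2t\big)+2\eta^2/\lambda.$$

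*Proof.* Put $X=Q_L^{-1/2}AQ_R^{-1/2}$ and $X^\sharp=(X^\top X+I)^{-1}X^\top$. Then $W=Q_R^{-1/2}X^\sharp Q_L^{-1/2}$, and

$$\begin{aligned}
A-AWA&=Q_L^{1/2}X(X^\top X+I)^{-1}Q_R^{1/2},& AWQ_L&=Q_L^{1/2}XX^\sharp Q_L^{1/2},\\
Q_RWA&=Q_R^{1/2}X^\sharp XQ_R^{1/2},& Q_RWQ_L&=Q_R^{1/2}X^\sharp Q_L^{1/2}.
\end{aligned}$$

Each expression has the form $Q^{1/2}YQ'^{1/2}$ with $Q,Q'\in\{Q_L,Q_R\}$. The singular values of $Y$ are $s/(1+s^2)$ or $s^2/(1+s^2)$, where $s=s_j(X)\le s_j(A)/\lambda$. Both are at most $\min\{s,1\}$, so $\|Y\|\le1$ and $\lambda\|Y\|_F\le\Lambda(A)$. Consequently,

$$\|Q^{1/2}YQ'^{1/2}\|_F^2=\langle QY,YQ'\rangle\le\|QY\|_F\|YQ'\|_F\le(\Lambda(A)+t)^2.$$

The four terms of $CWB-UAV^*$ containing neither $E$ nor $E'$ thus contribute at most $4\Omega^2(\Lambda(A)+t)$.

The same factorization shows that $AW$, $WA$, $Q_RW$ and $WQ_L$ have operator norm at most $\sqrt{(\lambda+t)/\lambda}$. The four terms containing exactly one of $E,E'$ contribute at most

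$$4\Omega\eta\sqrt{(\lambda+t)/\lambda}\le4\Omega^2(\lambda+t)+\eta^2/\lambda.$$

Finally, $\|W\|\le1/\lambda$ gives $\|EWE'\|_F\le\eta^2/\lambda$. □

### B.2 Extrapolation with an Inexact Transform

**Lemma B.2.** *Suppose that Assumptions 1–6 hold and $\epsilon\le1$. Fix a labeled sample in $\mathcal E$, and parameters $\lambda\in(0,1]$ and $\vartheta\ge0$. Suppose that $\theta:=\mathrm{dist}(\hat M,M^\star)\le\chi\vartheta$ for some $\chi\ge1$. With probability at least $1-\delta/2$ over the unlabeled sample,*

$$\mathcal R(\hat h)\lesssim\chi^4\big(\lambda^{2p/(p+1)}+\epsilon^4/\lambda^2+\vartheta^2\big).$$

*Proof.* Reindexing the pairs $(w_i,\hat\psi_i)$ does not change $\hat h$. We may therefore assume that $o_{ij}=\langle w_i,m_j\rangle$ satisfies $\sum_{i\ne j}o_{ij}^2\le\theta^2$.

Let $\bar\mu=(\mu_1+\mu_2)/2$ and $\bar\nu=(\nu_1+\nu_2)/2$. Let $\hat\mu,\hat\nu$ be the empirical measures of the $x'_s$ and of the $y'_t$. These two samples are independent. For a kernel $\phi$, define

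$$A[\phi]=\tfrac1n\big(\phi(x'_s,y'_t)\big)_{s,t},\qquad C[\phi]v=n^{-1/2}\sum_t\phi(\cdot,y'_t)v_t\in L^2(\bar\mu),$$

$$B[\phi]q=n^{-1/2}\Big(\int\phi(x'_s,y)q(y)\,d\bar\nu\Big)_s,\qquad D[\phi]q=\int\phi(\cdot,y)q(y)\,d\bar\nu\in L^2(\bar\mu).$$

The Hilbert–Schmidt norms of $A,C,B,D$ are the $L^2$ norms of $\phi$ under $\hat\mu\otimes\hat\nu$, $\bar\mu\otimes\hat\nu$, $\hat\mu\otimes\bar\nu$ and $\bar\mu\otimes\bar\nu$, respectively. By Assumption 2,

$$\mathcal R(\hat h)\le4\kappa_{\rm tst}\sum_i\big\|C[\hat\psi_i]W_iB[\hat\psi_i]-D[h_{w_i}]\big\|_F^2.\tag{7}$$

Write $S\approx S'$ for $\|S-S'\|_F\lesssim\epsilon$. Note that (1) gives $n\epsilon^2\ge c_0K^2\log(3n/\delta)$.

**Step 1: Errors on the sampled blocks.** For i.i.d. variables $Y_t\in[0,R]$, we have $\mathbb Ee^{Y_t/R}\le e^{2\mathbb EY_t/R}$. Their average is therefore at most $2\mathbb EY_1+Ru/n$ with probability at least $1-e^{-u}$.

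Apply this once for $C[\phi]$, once for $B[\phi]$, and successively in each variable for $A[\phi]$. The measures $\bar\mu\otimes\nu_1$, $\mu_1\otimes\bar\nu$ and $\mu_1\otimes\nu_1$ are all at most $\kappa_{\rm trn}\mathcal D_{\rm train}$. Thus, for any $2K$ fixed kernels bounded by $2\sqrt K$, with probability at least $1-\delta/4$ each satisfies

$$\|A[\phi]\|_F+\|B[\phi]\|_F+\|C[\phi]\|_F\lesssim\|\phi\|_{\mathcal D_{\rm train}}+\epsilon.$$

Use the kernels $\hat\psi_i-h_{w_i,n}$ and $\hat\psi_i-h_{w_i,k}$, where $k=\lceil\lambda^{-2/(p+1)}\rceil$. Lemma A.1, (5) and $n^{-p/2}\le\epsilon$ give

$$S[\hat\psi_i]\approx\sum_jo_{ij}S[h_{j,n}]\qquad(S=A,B,C).\tag{8}$$

Since $h_{w_i,k}$ has rank at most $Kk$, the Eckart–Young theorem also gives

$$\Lambda(A_i)\le\lambda\sqrt{Kk}+\|A[\hat\psi_i-h_{w_i,k}]\|_F\lesssim\lambda^{p/(p+1)}+\epsilon.\tag{9}$$

**Step 2: Transfer operators.** Fix $j$. Let $f,g$ be the truncations of $f_j,g_j$ to the top $n$ eigenvectors, viewed as maps into $\mathbb R^n$. Let $\hat F$ have rows $n^{-1/2}f(x'_s)^\top$, and let $Fv=\langle f(\cdot),v\rangle\in L^2(\bar\mu)$. Define $\hat G,G$ similarly. All four operators have Hilbert–Schmidt norm at most 1. Put $\Sigma=\mathbb E_{\mu_1}ff^\top$ and $\hat\Sigma=\hat F^\top\hat F$.

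We use the matrix Chernoff inequality [15, Theorem 1.1]. If independent $d\times d$ matrices satisfy $0\preceq X_s\preceq RI$ and $\sum_s\mathbb EX_s=I$, then $\sum_sX_s\succeq I/2$ except with probability at most $de^{-1/(8R)}$. Take

$$X_s=\tfrac1n(\Sigma+\epsilon^2I)^{-1/2}\big(f(x'_s)f(x'_s)^\top+\epsilon^2I\big)(\Sigma+\epsilon^2I)^{-1/2},\qquad R=\frac2{n\epsilon^2}.$$

Except with probability $\delta/(8K)$, we obtain

$$F^*F\preceq\kappa_{\rm cov}\Sigma\preceq\omega^2(\hat\Sigma+\epsilon^2I),\qquad\omega^2=2\kappa_{\rm cov}.$$

Set $U_j=F(\hat\Sigma+\epsilon^2I)^{-1}\hat F^\top$. Then $\|U_j\|\le\omega$, and $F-U_j\hat F=\epsilon^2F(\hat\Sigma+\epsilon^2I)^{-1}$ has operator norm at most $\omega\epsilon$. Construct $V_j$ from $G$ in the same way. These bounds hold for all $j$ with probability at least $1-\delta/4$.

The blocks $A,C,B,D$ of $h_{j,n}$ are $\hat F\hat G^\top$, $F\hat G^\top$, $\hat FG^*$ and $FG^*$. Also, $D[h_j]\approx D[h_{j,n}]$ by (4). Therefore

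$$C[h_{j,n}]\approx U_jA[h_{j,n}],\qquad B[h_{j,n}]\approx A[h_{j,n}]V_j^*,\qquad D[h_j]\approx U_jA[h_{j,n}]V_j^*.\tag{10}$$

**Step 3: Leakage between frequencies.** Put $\tilde A_j=\sum_io_{ij}A_i$. By orthogonality,

$$A_i=\sum_jo_{ij}\tilde A_j,\qquad\sum_j\tilde A_j^\top\tilde A_j=\sum_jA_j^\top A_j,\qquad\sum_j\tilde A_j\tilde A_j^\top=\sum_jA_jA_j^\top.$$

By (8), $\tilde A_j\approx A[h_{j,n}]$. Equations (8) and (10) then give

$$C[\hat\psi_i]\approx U_iA_i+L_i,\qquad L_i=\sum_{j\ne i}o_{ij}(U_j-U_i)\tilde A_j.$$

Since $Q_R^2\succeq\vartheta^2\sum_jA_j^\top A_j$, the Cauchy–Schwarz inequality shows that, for every $v$,

$$\|L_iv\|\le2\omega\theta\Big(\sum_j\|A_jv\|^2\Big)^{1/2}\le2\omega\chi\|Q_Rv\|.$$

So $L_i=ZQ_R$ with $\|Z\|\le2\omega\chi$. Symmetrically, $B[\hat\psi_i]\approx A_iV_i^*+Q_LZ'$ with $\|Z'\|\le2\omega\chi$. Moreover,

$$D[h_{w_i}]\approx U_iA_iV_i^*+\sum_{j\ne i}o_{ij}\big(U_j\tilde A_jV_j^*-U_i\tilde A_jV_i^*\big).$$

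The last sum has Hilbert–Schmidt norm at most $2\omega^2\theta K$, because $\sum_j\|A_j\|_F^2\le K^2$.

Apply Lemma B.1 with $\Omega=2\omega\chi$, $t=\vartheta K$ and $\eta\lesssim\epsilon$. Use (9), together with $\epsilon\le\lambda+\epsilon^2/\lambda$ and $\lambda\le\lambda^{p/(p+1)}$. Each norm in (7) is then $\lesssim\chi^2(\lambda^{p/(p+1)}+\epsilon^2/\lambda+\vartheta)$. □

### B.3 Proof of Theorem 2

We always have $\theta\le\rho$. Part (I) follows from Lemmas A.1 and B.2 with $\chi=1$, because the stated $\lambda$ gives

$$\lambda^{2p/(p+1)}=\epsilon^4/\lambda^2=\epsilon^{4p/(2p+1)}.$$

For part (II), (2) gives $\epsilon^2\asymp N^{-p/(p+b)}$, so $\epsilon\le1$ for large $N$. On $\mathcal E$, Appendix A.3 shows that $\log(2\hat r_i)=\log N/(p_i+b)+O(1)$. Hence $\hat p_i=p_i+O(1/\log N)$.

The exponents in (3) are locally Lipschitz in the $\hat p_i$. Therefore

$$\lambda\asymp N^{-\frac{p(p+1)}{(2p+1)(p+b)}},\qquad\vartheta\asymp\min\{\rho,N^{-\Delta/2}\}.$$

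Since $\theta\le\rho$ and $\theta=O(N^{-\Delta/2})$ on $\mathcal E$, Lemma B.2 applies with $\chi=O(1)$. Substituting these values proves the claim. □

## C Proof of the Minimax Lower Bound

A small rotation adds a multiple of a slowly decaying diagonal kernel to a rapidly decaying frequency. We complete the tail of this diagonal to low-rank blocks by adding random off-diagonal entries. This restores the rapid decay, and moment matching hides the sign of the rotation. All $o(1)$ terms are uniform in $\rho$.

### C.1 Construction

Let $u$ attain the minimum defining $\Delta$. Put $v=u+1$ and $a_i=1+\gamma_i$, so that $p_i=2a_i-1$. Choose

$$\begin{aligned}
r&=\lceil(n/\log n)^{1/(p_u+b)}\rceil,& L&=\lceil2/(2-b)\rceil&&\text{if }b<2,\\
r&=\lceil(n\log n)^{1/(p_u+2)}\rceil,& L&=\lceil\log n\rceil&&\text{if }b=2.
\end{aligned}$$

In both cases, $nr^{-p_u}\le r^b\log n$. Set $\tau=\frac14\min\{\rho,r^{a_v-a_u}\}\le\frac14$.

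**Lemma C.1.** *There is a random variable $\alpha\in\{j/L:j\in\mathbb Z,\ |j|\le L\}$ such that $\mathbb E\alpha\ge1/(2L^2)$, and $\mathbb E\alpha^k=0$ for all odd $k$ with $3\le k\le2L$.*

*Proof.* Differentiating the Lagrange interpolation formula at the nodes $-L,\dots,L$ gives $P'(0)=\sum_jc_jP(j)$ for every polynomial $P$ of degree at most $2L$. Here $c_0=0$, and

$$|c_j|=\frac{(L!)^2}{|j|\,(L+j)!\,(L-j)!}\le1\qquad(j\ne0).$$

Let $S=\sum_j|c_j|\le2L$. Draw $j$ with probability $|c_j|/S$, and set $\alpha=\mathrm{sgn}(c_j)j/L$. For odd $k\le2L$,

$$\mathbb E\alpha^k=\frac1{SL^k}\sum_jc_jj^k=\frac{\mathbf 1\{k=1\}}{SL}.\qquad\square$$

**Features.** Let $\mathcal X=\mathcal Y$ consist of two points $0,\star$ and disjoint blocks $I_{i,\ell}$ of size $2^\ell$, for $1\le i\le K$ and $\ell\ge0$. Let $\mu$ give mass $1/2$ to $0$, no mass to $\star$, and mass $\mu_{i,\ell}=c_\mu2^{-a_i\ell}$ to each point of $I_{i,\ell}$. Here $c_\mu$ is the normalizing constant. Take $\mu_1=\nu_1=\mu$, and let $\mu_2=\nu_2$ be the point mass at $\star$. Set

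$$\mathcal D_{\rm train}=\tfrac13(\mathcal D_{1\otimes1}+\mathcal D_{1\otimes2}+\mathcal D_{2\otimes1}),\qquad\mathcal D_{\rm test}=\mathcal D_{2\otimes2}.$$

**Random blocks.** By [16, Theorem 4.6.1], there is an absolute constant $D\ge2$ with the following property. If $m\ge Dr$, an $m\times r$ matrix of independent uniform signs has all singular values in $[\sqrt m/2,2\sqrt m]$, except with probability at most $2e^{-m/D}$.

Choose $\ell_0$ with $Dr\le2^{\ell_0}<2Dr$. For $\ell\ge\ell_0$, let $S_\ell$ be independent $2^\ell\times r$ sign matrices, with rows indexed by $I_{v,\ell}$. Under the prior $\Pi_\pm$, let $\alpha_1,\dots,\alpha_r$ be independent copies of $\pm\alpha$, independent of the $S_\ell$. Put

$$Z_\ell=\frac\tau rS_\ell\,\mathrm{diag}(\alpha_1,\dots,\alpha_r)S_\ell^\top,\qquad t=\frac\tau r\sum_k\alpha_k.$$

Every diagonal entry of $Z_\ell$ equals $t$. Let the kernel $\xi$ equal $Z_\ell-tI$ on $I_{v,\ell}\times I_{v,\ell}$ for $\ell\ge\ell_0$, and zero elsewhere. Then $|t|\le\tau$ and $|\xi|\le\tau$.

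Call a draw from $\Pi_\pm$ *good* if all the $S_\ell$ satisfy the singular value bounds and $\pm t\ge\tau/(4L^2)$. By a union bound and Chebyshev's inequality, a draw is good with probability $1-o(1)$.

**Ground truth and labels.** Let $e_i$ be the standard basis of $\mathbb R^K$, and let $J_i(x,y)=\mathbf 1\{x=y\in\bigcup_\ell I_{i,\ell}\}$. Away from $(\star,\star)$, define $h^\star=\bar h/(4\sqrt K)$ by

$$\bar h=\sum_ie_iJ_i+(e_u+e_v)\mathbf 1_{(0,0)}+e_u\big(\mathbf 1_{(0,\star)}+\mathbf 1_{(\star,0)}\big)+e_u\xi.$$

The transform $M_t$ has rows

$$m_u=\frac{e_u+te_v}{\sqrt{1+t^2}},\qquad m_v=\frac{e_v-te_u}{\sqrt{1+t^2}},\qquad m_i=e_i\quad(i\ne u,v).$$

The set $\mathcal T=\{M_t:|t|\le\tau\}$ has diameter at most $2\sqrt2\tau\le\rho$. Up to the common factor $(4\sqrt{K(1+t^2)})^{-1}$, the nonzero parts of the two rotated frequencies are as follows. The last row defines their values at $(\star,\star)$, where all other frequencies are set to zero.

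| Location | Frequency $u$ | Frequency $v$ |
|---|---|---|
| Block $I_{u,\ell}$ | $I$ | $-tI$ |
| Block $I_{v,\ell}$, $\ell<\ell_0$ | $tI$ | $I$ |
| Block $I_{v,\ell}$, $\ell\ge\ell_0$ | $Z_\ell$ | $(1+t^2)I-tZ_\ell$ |
| $(0,0)$ | $1+t$ | $1-t$ |
| $(0,\star)$ and $(\star,0)$ | $1$ | $-t$ |
| $(\star,\star)$ | $1/(1+t)$ | $t^2/(1-t)$ |

In particular,

$$\langle e_v,h^\star(\star,\star)\rangle=\frac{t}{4\sqrt K(1-t^2)}.\tag{11}$$

Given $(x,y)$, the label coordinates are independent, and $z_i=\pm K^{-1/2}$ with probabilities $\frac12(1\pm\langle e_i,\bar h(x,y)\rangle/4)$. Thus $\|z\|=1$ and $\mathbb E[z\mid x,y]=h^\star(x,y)$. The law $P_\xi$ of the labeled sample depends only on $\xi$. The unlabeled sample carries no information about the draw.

### C.2 Verification of the Assumptions

**Lemma C.2.** *Every good draw satisfies Assumptions 1–5 and 7, with all $\kappa$-constants at most 4 and with fixed $c_{\rm dec},C_{\rm dec}$. It also satisfies $\|\xi\|^2_{\mathcal D_{\rm train}}=O(r^{-p_u})$. There is a constant $c_1>0$ such that, for $k\le c_1r$, each $h_{i,k}$ depends on the draw only through $t$.*

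*Proof.* **Embeddings.** On the support of $\mu$, each frequency is block diagonal with symmetric blocks $T$, counting $\{0\}$ as a block. The measure $\mu$ is constant on each block. In the orthogonal direct sum over blocks, put

$$f(x)=|T|^{1/2}e_x,\qquad g(y)=\mathrm{sgn}(T)|T|^{1/2}e_y,$$

where $|T|=(T^2)^{1/2}$. On each block, both second moments equal $|T|$ times the mass of a point. So the embeddings are balanced, and $\|f(x)\|^2=\|g(x)\|^2=|T|_{xx}$.

For a good draw, $\|Z_\ell\|\le4\tau2^\ell/r$. The projector $S_\ell(S_\ell^\top S_\ell)^{-1}S_\ell^\top$ has diagonal entries at most $4r/2^\ell$, and its range contains that of $Z_\ell$. Hence $|Z_\ell|_{xx}\le16\tau\le4$. Since $Z_\ell$ commutes with $I$,

$$|(1+t^2)I-tZ_\ell|\preceq(1+t^2)I+|t||Z_\ell|.$$

After including the common factor, all these embeddings have norm at most 1.

Set $f(\star)=\iota f(0)$ and $g(\star)=\iota g(0)$. Here $\iota=1/(1+t)$ in frequency $u$, $\iota=-t/(1-t)$ in frequency $v$, and $\iota=0$ otherwise. This reproduces the table and preserves the norm bound. Assumption 2 holds by construction. Assumption 3 holds with $\kappa_{\rm cov}=4$, because $\iota^2/\mu(0)\le32/9$. Assumption 5 follows from (4).

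**Spectra.** Write $\ell=\ell_0+d$ with $d\ge0$. Since $2^{\ell_0}\asymp r$,

$$\mu_{v,\ell}\,2^\ell/r=O(r^{-a_v}2^{-\gamma_vd}).\tag{12}$$

In frequency $u$, there are three groups of eigenvalues besides the one at $0$.

- Block $I_{u,\ell}$ supplies $2^\ell$ eigenvalues of order $2^{-a_u\ell}$. This gives the lower bound in Assumption 7.
- For $\ell<\ell_0$, block $I_{v,\ell}$ supplies $2^\ell$ eigenvalues of size $O(\tau2^{-a_v\ell})=O(2^{-a_u\ell})$.
- Block $I_{v,\ell_0+d}$ supplies at most $r$ nonzero eigenvalues. By (12), each is $O(r^{-a_u}2^{-\gamma_vd})=O((r(d+1))^{-a_u})$.

In each group the $j$-th largest eigenvalue is $O(j^{-a_u})$, so the same is true of their union. Summing the squares in the third group gives

$$\|\xi\|^2_{\mathcal D_{\rm train}}\le\sum_{\ell\ge\ell_0}\mu_{v,\ell}^2\|Z_\ell\|_F^2=O(r^{1-2a_u})=O(r^{-p_u}).$$

In frequency $v$, block $I_{u,\ell}$ supplies $2^\ell$ eigenvalues of size $O(2^{-a_v\ell})$. All eigenvalues on $I_{v,\ell}$ are of order $2^{-a_v\ell}$, apart from at most $r\le2^{\ell-1}$ exceptions when $\ell\ge\ell_0$. By (12), these exceptions are $O((r(d+1))^{-a_v})$. Hence $\sigma_{v,j}\asymp j^{-a_v}$. Every remaining frequency is a multiple of $J_i$, so $\sigma_{i,j}\asymp j^{-a_i}$.

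**Truncations.** For $i\in\{u,v\}$, all eigenvalues on the random blocks are $O(r^{-a_i})$, whereas $\sigma_{i,k}\ge c_{\rm dec}k^{-a_i}$. If $c_1$ is small enough and $k\le c_1r$, the top $k$ eigenvectors therefore avoid these blocks. The other blocks are diagonal and depend only on $t$. Break ties by a fixed ordering of the points. □

### C.3 The Sign of the Rotation Is Undetectable

**Lemma C.3.** $\mathrm{TV}(\mathbb E_{\Pi_+}P_\xi,\mathbb E_{\Pi_-}P_\xi)=o(1)$.

*Proof.* Write $\xi=(\tau/r)\sum_k\alpha_k\Xi_k$. Here $\Xi_k(x,y)=(S_\ell)_{xk}(S_\ell)_{yk}$ for distinct $x,y$ in the same random block, and $\Xi_k$ is zero elsewhere. The $\Xi_k$ are independent and have mean zero.

Change the laws of the $\alpha_k$ from that of $\alpha$ to that of $-\alpha$, one at a time. For one such change, condition on the sum $\xi_0$ of the other terms. Let $\zeta=\mathrm{sgn}(z_u)$. Adding $(\tau/r)\alpha\Xi$ multiplies the likelihood of one observation by $1+\alpha\phi_\Xi$, where

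$$\phi_\Xi=\frac{\tau\,\zeta\,\Xi(x,y)}{r\,(4+\zeta\xi_0(x,y))}.$$

This function has mean zero under the background law, and $\mathbb E_\Xi\phi_\Xi=0$.

Let $\Xi'$ be an independent copy of $\Xi$. The inner product of $\phi_\Xi$ and $\phi_{\Xi'}$ under the background law is

$$X=\frac{\tau^2}{3r^2}\sum_{\ell\ge\ell_0}\ \sum_{x\ne y\in I_{v,\ell}}\frac{\mu_{v,\ell}^2}{16-\xi_0(x,y)^2}\,\varepsilon_x\varepsilon_y,$$

where the $\varepsilon_x$ are independent uniform signs. The sum converges absolutely, and

$$\mathbb EX^2=O\Big(\tau^4r^{-4}\sum_{\ell\ge\ell_0}2^{(2-4a_v)\ell}\Big)=O(r^{-2-4a_u}).$$

Thus $\|X\|_2=O(r^{-p_u-2})$. Bonami's inequality [17, Theorem 9.21] states that a polynomial of degree two in independent uniform signs satisfies $\|X\|_k\le(k-1)\|X\|_2$ for $k\ge2$. It applies here by passing to the limit of finite sums.

Let $O_1,\dots,O_n$ be the observations. Relative to $P_{\xi_0}$, the difference between the two averaged likelihoods is

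$$\sum_{T\subseteq\{1,\dots,n\}}\big(\mathbb E\alpha^{|T|}-\mathbb E(-\alpha)^{|T|}\big)\,\mathbb E_\Xi\prod_{s\in T}\phi_\Xi(O_s).$$

The summands are orthogonal in $L^2(P_{\xi_0})$. Those with even $|T|$ vanish. Those with $|T|=1$ vanish because $\mathbb E_\Xi\phi_\Xi=0$. Those with odd $3\le|T|\le2L$ vanish by Lemma C.1. With $q=en\|X\|_2$, the squared norm of the difference is therefore at most

$$4\sum_{k>2L}\binom nk\mathbb E|X|^k\le4\sum_{k>2L}q^k\le4q^{2L},$$

provided $q\le1/2$. One change thus costs at most $q^L$ in total variation.

Uniformly in $\xi_0$, we have $q=O(r^{b-2}\log n)$ if $b<2$, and $q=O(1/\log n)$ if $b=2$. By the choice of $L$, the total cost of the $r$ changes tends to zero in both cases. □

### C.4 Proof of Theorem 3

**Step 1: Passing to a finite family.** Condition both priors on being good. This changes each mixture by $o(1)$ in total variation. For every good draw, Lemma C.2 gives

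$$\Big\|\frac{dP_\xi}{dP_0}\Big\|^2_{L^2(P_0)}=\Big(1+\frac{\|\xi\|^2_{\mathcal D_{\rm train}}}{16}\Big)^n\le V,\qquad\log V=O(r^b\log n).$$

Take $J=\lceil nV\rceil$ independent draws from each conditioned prior. The average of their likelihood ratios has expected squared $L^2(P_0)$ distance at most $V/J\le1/n$ from its mean. By Lemma C.3, there are therefore two lists of $J$ good draws, one for each sign of $t$, whose uniform mixtures are $o(1)$ apart in total variation. Their union is our family.

**Step 2: Hypothesis classes.** Let the class for $(i,k)$ consist of the truncations $h_{i,k}$ of all members. The parameter $t$ takes at most $2rL+1$ values. By Lemma C.2, the class has at most $2rL+1$ elements when $k\le c_1r$. It has at most $2J$ elements for every $k$. Hence $H(k)=O(k^b\log n)$, and Assumption 6 holds. Using product classes of embeddings, as in [1], at most doubles this entropy.

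**Step 3: Reduction to testing.** For large $n$, every test of the sign of $t$ errs with probability at least $1/3$ on some member. Apply this to the sign of $\langle e_v,\hat h(\star,\star)\rangle$. By (11), an error implies

$$\mathcal R(\hat h)\ge\frac{t^2}{16K}\ge\frac{\tau^2}{256KL^4}.$$

For the transform, $M_tM_{t'}^\top$ is a plane rotation through an angle $\varphi$ with $|t-t'|/2\le\varphi\le1/2$. The closest signed permutation is the identity, so $\mathrm{dist}(M_t,M_{t'})^2=4(1-\cos\varphi)$. The two lists are therefore separated in $\mathrm{dist}$ by a constant multiple of $\tau/L^2$. The test that selects the list nearest to $\hat M$ gives a lower bound of order $\tau^2/L^4$ on the squared error.

Finally, if $b<2$, then $L$ is constant and $\tau^2\asymp\min\{\rho^2,(\log n/n)^\Delta\}$. If $b=2$, then $L\asymp\log n$ and $\tau^2\asymp\min\{\rho^2,(n\log n)^{-\Delta}\}$. Since $\Delta<1$, this loses at most a factor of order $\log^6n$. □
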